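# Exact Projection on Intersections of Balls, or of Ellipsoids with a Fixed Number of Shapes, Reduces to Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact projection on a convex set in the unit-cost real-number model. We show that a convex quadratic function can be minimized exactly over a bounded polyhedron cut by $k$ convex quadratic inequalities with $N^{O(k+1)}$ linear programs, arithmetic operations and computations of real roots of univariate polynomials. Here $N$ counts the variables and constraints. The bound is independent of the numerical data and needs no constraint qualification. It covers projection on any number of ellipsoids of $k$ shapes, in any dimension. For balls, square roots are the only roots needed, and the projection problem is polynomially equivalent to linear programming in this model. The proofs rest on a general reduction of exact optimization to feasibility tests and simpler minimizations, and on a parametric search that uses the linear programming solver as a black box.

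**Keywords:** Projection, Convex quadratic constraints, Strongly polynomial reduction, Parametric search.

**AMS Subject Classification:** 90C25, 90C60, 90C05, 90C33, 14P10

## 1 Introduction

Our subject is the exact solution of the projection problem

$$\begin{array}{ll}\text{Minimize} & \|x-a\|^2\\ \text{subject to} & x\in E_i:=\{x \mid g_i(x)\le 0\},\quad i=1,\ldots,m,\end{array}\tag{1}$$

where the sets $E_i\subset R^n$ are balls or ellipsoids. The methods of [Lin, 2003] and [Lin, Han, 2004] converge to the solution by repeatedly projecting on an intersection of balls. Lin asks for a method devoted to that subproblem. We show that the subproblem is equivalent to linear programming, up to an overhead polynomial in $n$ and $m$ alone. We also reduce Problem (1) to linear programming when the ellipsoids have a fixed number $k$ of *shapes*. This means that each Hessian of a $g_i$ is a given nonnegative combination of $k$ given positive semidefinite matrices.

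All data are real numbers. An *operation* is an addition, subtraction, multiplication, division, comparison or square root. A *root extraction* finds the real roots of a univariate polynomial. It is a natural primitive here, since the multiplier for a single ellipsoid already solves an equation of degree $2n$. An *LP* is a call to an exact linear programming solver on a problem of polynomial size. We count these steps and make no claim about bit lengths. There are three results.

1. Let $E$ be a compact convex set defined by polynomial inequalities, and let the polyhedron $P$ meet its interior. A convex quadratic can be minimized exactly over $E\cap P$ with polynomially many feasibility tests and quadratic minimizations over affine sections of $E$ (Theorem 3.6).
2. If $P$ is bounded and there are $k$ convex quadratic constraints, then $N^{O(k+1)}$ operations, root extractions and LPs suffice, where $N$ counts the variables and constraints (Theorem 4.2). This solves Problem (1) for $k$ shapes.
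3. The linear piece of a one-parameter monotone complementarity problem that contains a hidden parameter can be found with polynomially many operations, LPs and comparisons with that parameter (Theorem 5.1). This solves Problem (1) for balls with no root extraction (Theorem 5.2).

Interior-point methods approximate the solution of (1) in a number of steps that depends on the accuracy and on the data. Exact methods with data-independent bounds are known for related problems when the dimension is fixed [Megiddo, 1989], [Dyer, 1992], or when the total number of constraints is fixed [Barvinok, 1993], [Grigoriev, Pasechnik, 2005]. We know of no earlier polynomial bound of this kind for (1) when both grow, even given an LP solver.

For linear constraints, separable quadratic objectives are handled on networks in [Végh, 2016] and for matrices with small integer entries in [Cui, Li, Miao, 2026]. Linear programming reduces to projection on a simplex [De Loera, Haddock, Rademacher, 2020]. Classical parametric search [Megiddo, 1979] simulates an algorithm whose tests have low degree in the parameter, which a black box does not provide. A strongly polynomial algorithm for linear programming is announced in [Preprint, 2026]. Nothing below depends on it.

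The main idea is to keep upper bounds on the optimal slacks and multipliers, and to guess that the bounds which have just decreased will decrease much further. A correct guess squares the rate of progress. A wrong guess shows that some bound has moved substantially closer to its true value on a logarithmic scale. An algebraic argument shows that neither can go on for long.

Several ingredients have precedents. The bounds are modeled on the max central path of [Allamigeon et al., 2022]. The guessing resembles the look-ahead step of [Dadush et al., 2023]. Lemma 3.1 is a multiplicative counterpart of a lemma of Goemans used in [Radzik, 1998].

Section 2 describes the general algorithm and Section 3 counts its steps. Sections 4 and 5 treat ellipsoids and balls. We write $\|\cdot\|$ for the 2-norm and $\log$ for the logarithm to base 2. For $\mu>0$ we set $\mu/0=\infty$ and $\mu/\infty=0$. Affine functions count as convex quadratics.

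## 2 The Algorithm

We work with the problem

$$\begin{array}{ll}\text{Minimize} & f(x):=\|Bx\|^2+c^Tx\\ \text{subject to} & x\in E,\quad x\in P:=\{x\mid s(x):=Ax-b\ge0\}.\end{array}\tag{2}$$

Here $B$ is $n\times n$ and $A$ is $m\times n$, with $m\ge1$. By Cholesky factorization, every convex quadratic has this form up to a constant. We assume that $E$ is compact and convex, that it is defined by polynomial inequalities with real coefficients, and that $P\cap\mathrm{int}(E)\neq\emptyset$. Let $N\ge2$ bound $n$, $m$, the number of these polynomials, their degrees and their numbers of terms.

The algorithm uses $E$ only through two oracles.

**O1.** Given a polyhedron $P'\subset P$ and an affine function $h$, return a point $x\in E\cap P'$ with $h(x)>0$, or report that there is none.

**O2.** Given a convex quadratic $h$ and an affine subspace $L$ that meets $E$, return a minimizer of $h$ on $E\cap L$.

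### 2.1 Polyhedral Approximation

For $p\in R^n$ and $\sigma>0$ define

$$f_p(x)=f(x)-\|B(x-p)\|^2,\qquad P(p,\sigma)=\{x\in P\mid \|B(x-p)\|_\infty\le\sqrt\sigma\}.$$

The function $f_p$ is the linearization of $f$ at $p$. We have $f_p\le f$ everywhere, and

$$f(x)\le f_p(x)+n\sigma\qquad\text{for } x\in P(p,\sigma).\tag{3}$$

Fix a solution $x^*$ of (2). Put $f^*=f(x^*)$ and $s^*=s(x^*)$, and define the gap $\gamma(p)=f(p)-f^*$. By [Rockafellar, 1970, Theorem 28.2] there is $\lambda^*\ge0$ with $\lambda^{*T}s^*=0$ such that $x^*$ minimizes $f-\lambda^{*T}s$ on $E$. Expanding this quadratic at $x^*$ gives

$$f(x)\ge f^*+\lambda^{*T}s(x)+\|B(x-x^*)\|^2\qquad\text{for all } x\in E.\tag{4}$$

### 2.2 Rounding Procedure

Let $h$ be a convex quadratic, $P'$ a polyhedron and $x\in E\cap P'$. Let $L$ be the affine subspace defined by the inequalities of $P'$ active at $x$. Use O2 to find a minimizer $y$ of $h$ on $E\cap L$. If $y\in P'$, return $y$. Otherwise replace $x$ by the last point of the segment $[x,y]$ that lies in $P'$, and repeat.

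The value of $h$ never increases, and each repetition adds an active inequality. We call the output a *rounded point* for $(h,P')$. It lies in $E\cap P'$ and minimizes $h$ on $E\cap L$, where $L$ is specified by a set of indices. The procedure combines the minor cycle of [Wolfe, 1976] with the restoration step of [Lin, 2003].

### 2.3 Search Procedure

We need to estimate certain unknown numbers $\tau^*>0$. Suppose that we have a *test* which, given $\tau>0$, either returns a number in $[\tau,\tau^*]$ or fails, where failure guarantees $\tau^*\le4n\tau$.

Start from some $\tau_0\in(0,\tau^*]$. At step $t$, test $4n\tau_t$, and stop if this test fails. Otherwise, if $t\ge1$, also test $\tau_t(\tau_t/\tau_{t-1})^2$. Let $\tau_{t+1}$ be the largest number returned. On stopping we have

$$\tau_t\le\tau^*\le\kappa\tau_t,\qquad \kappa:=16n^2.$$

The procedure is used in two ways.

**(a) The maximum $\tau^*$ of an affine function $h$ on a nonempty set $E\cap P'$.** One call to O1 decides whether $\tau^*>0$. If so, round the point found for $(-h,P')$ and let $\tau_0$ be its value of $h$. To test $\tau$, do the same after calling O1 with $h-\tau$.

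**(b) The gap $\tau^*=\gamma(p)$ of a feasible point $p$.** Ask O1 for a feasible $x$ with $f_p(x)<f(p)$. If there is none, then $p$ is optimal and the whole algorithm *halts*. Otherwise minimize $f$ on $[p,x]$, round for $(f,P)$ to get $p'$, and put $\tau_0=f(p)-f(p')>0$.

To test $\tau$, put $\sigma=4n\tau$ and ask O1 for $x\in E\cap P(p,\sigma)$ with $f_p(x)<f(p)-\sigma$. By (4), $\|B(x^*-p)\|^2\le\gamma(p)$. Also $f_p(x^*)\le f^*$. So if $\gamma(p)>\sigma$, the point $p+\sqrt{\sigma/\gamma(p)}\,(x^*-p)$ qualifies. Failure therefore implies $\gamma(p)\le4n\tau$. If a point $x$ is found, then

$$f\Big(p+\frac{x-p}{2n}\Big)\le f(p)-\frac{\sigma}{2n}+\frac{n\sigma}{4n^2}=f(p)-\tau .$$

We round this point for $(f,P)$ to get $p'$, and return $f(p)-f(p')$.

Thus search (b) ends with a rounded point $p'$ such that

$$\gamma(p)\le\kappa\,(f(p)-f(p'))\le\kappa\gamma(p),\qquad \gamma(p')\le(1-1/\kappa)\gamma(p).\tag{5}$$

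### 2.4 Description of the Algorithm

A pair $(\mu,u)$ with $\mu>0$ and $u\in[0,\infty]^m$ is *valid* if

$$s_i^*\le u_i\quad\text{and}\quad\lambda_i^*\le\mu/u_i,\qquad i=1,\ldots,m.$$

A *state* is a nonoptimal rounded point $p$ for $(f,P)$, together with a valid pair computed as follows. Run search (b), and put

$$\sigma=\kappa(f(p)-f(p')),\qquad P'=\{x\in P(p,\sigma)\mid f_p(x)\le f(p)\},\qquad S_i=\max_{E\cap P'}s_i .$$

By (4) and (5), $x^*\in P'$, so $s_i^*\le S_i$. By (3), $f\le f^*+2n\sigma$ on $P'$, so (4) gives $\lambda_i^*S_i\le2n\sigma$. Search (a) provides $u_i\in[S_i,\kappa S_i]$. Hence $(\mu,u)$ is valid for $\mu=2n\kappa\sigma$. We call $\mu$ the *level* of the state. It satisfies

$$2n\kappa\,\gamma(p)\le\mu\le2n\kappa^2\gamma(p).\tag{6}$$

**Lemma 2.1** *For $C=4mn^2\kappa^2$, each of the following moves can be made with $N^{O(1)}$ operations, oracle calls and searches.*

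*Shrink: given a state of level $\mu$, halt or produce a state of level at most $\mu/C$.*

*Jump: given a trial pair $(\omega,v)$ whose entries $0$ and $\infty$ are copied from valid pairs, halt, give up or produce a state. If the trial pair is valid, the move halts or produces a state of level at most $C\omega$.*

**Proof:** For Shrink, replace $p$ by the point $p'$ of search (b), and do so $\lceil\kappa\ln(\kappa C)\rceil$ times. By (5) the gap is divided by at least $\kappa C$. By (6) the level is divided by at least $C$.

For Jump, put

$$L=\{x\mid s_i(x)=0\text{ whenever }v_i=0\},\qquad \pi(x)=\sum_{0<v_i<\infty}\frac{\omega\, s_i(x)^2}{2v_i^2}.$$

Since $x^*\in L$, O2 gives a minimizer $y$ of $f+\pi$ on $E\cap L$. Let $V$ be the minimum value. Ask O1 for a point of

$$E\cap\{x\in P(y,m\omega)\mid f_y(x)\le V+m\omega/2\}.\tag{7}$$

If there is none, give up. Otherwise round the point for $(f,P)$ and form its state.

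Suppose that the trial pair is valid, and let $x\in E\cap L$. If $v_i$ is $0$ or $\infty$, then $\lambda_i^*s_i(x)=0$. For the other indices,

$$\lambda_i^*s_i(x)+\frac{\omega s_i(x)^2}{2v_i^2}\ge-\frac{(\lambda_i^*v_i)^2}{2\omega}\ge-\frac\omega2 .$$

Hence (4) gives

$$f(x)+\pi(x)\ge f^*-m\omega/2+\|B(x-x^*)\|^2.\tag{8}$$

On the other hand, $V\le f^*+\pi(x^*)\le f^*+m\omega/2$. It follows that $|V-f^*|\le m\omega/2$ and $\|B(y-x^*)\|^2\le m\omega$. So the set (7) contains $x^*$. By (3), each of its points has gap at most $2nm\omega$. Now apply (6). Q.E.D.

The algorithm is as follows.

1. Find a feasible point by O1, round it and form state $0$. Apply Shrink to obtain state $1$. Denote the pair of state $t$ by $(\mu_t,u^t)$.
2. Having states $0,\ldots,t$, do the following until some move halts.

   (i) Put $\theta_t=\mu_{t-1}/\mu_t$ and $\omega=\mu_t/\theta_t^3$.

   (ii) If $u_i^r$ is $0$ or $\infty$ for some $r\le t$, let $v_i$ be that value. For every other $i$ define
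   $$\bar u_i^t=\min_{r\le t}u_i^r,\qquad \beta_i^t=\min_{r\le t}\frac{\mu_r}{\bar u_i^r},\qquad \alpha_i^t=\frac{\mu_t}{\beta_i^t}.$$
   Put $v_i=\alpha_i^t/\theta_t^3$ if $\alpha_i^{t-1}\ge\theta_t^{1/2}\alpha_i^t$, and $v_i=\alpha_i^t$ otherwise.

   (iii) Apply Shrink to state $t$, and apply Jump to $(\omega,v)$.

   (iv) Among the states produced, let state $t+1$ be one of smallest level.

## 3 Complexity Analysis

We first show that numbers which depend algebraically on the data cannot occupy many different orders of magnitude on a doubly logarithmic scale.

Fix $\xi\in R^\ell$ and an integer $\Lambda\ge2$. Call $r>0$ *$\Lambda$-tame* if

$$\big|\,e\log r-\log|p(\xi)/q(\xi)|\,\big|\le\Lambda$$

for some integer $1\le e\le\Lambda$ and some integer polynomials $p,q$ that do not vanish at $\xi$. Each polynomial must have degree at most $\Lambda$, and the absolute values of its coefficients must sum to at most $2^\Lambda$. A *chain* is a sequence with $r_1\ge2$ and $r_{j+1}\ge r_j^2$.

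**Lemma 3.1** *For every $\xi\in R^\ell$, a chain of $\Lambda$-tame numbers has length $O(\ell^2\log(\ell\Lambda))$.*

**Proof:** Put $D=2(2(\ell+1)\Lambda)^\ell$ and $H=D^{\ell+1}2^{(\ell+1)\Lambda D}$. If $r$ is $\Lambda$-tame and $\log r\ge2\Lambda$, its associated number $R=|p(\xi)/q(\xi)|$ satisfies

$$\tfrac12\log r\le\log R\le2\Lambda\log r.$$

Discard the first $O(\log\log H)$ terms of the chain, and then keep every $\lceil\log(4\Lambda D)\rceil$-th term. Both quantities are $O(\ell\log(\ell\Lambda))$. So a chain longer than the asserted bound gives numbers $R_i=p_i(\xi)/q_i(\xi)$, $0\le i\le\ell$, with signs absorbed in $p_i$, such that

$$R_0>D^{\ell+1}H,\qquad R_{i+1}\ge R_i^D.$$

For $\alpha\in\{0,\ldots,D-1\}^{\ell+1}$ let $F_\alpha=\prod_i p_i^{\alpha_i}q_i^{D-\alpha_i}$. These $D^{\ell+1}$ polynomials have degree at most $(\ell+1)\Lambda D$ and coefficients bounded by $2^{(\ell+1)\Lambda D}$. Together they involve at most $(2(\ell+1)\Lambda D)^\ell=D^{\ell+1}/2$ monomials.

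By Siegel's lemma, a homogeneous integer system with $U$ unknowns, at most $U/2$ equations and coefficients bounded by $W$ has a nonzero integer solution bounded by $UW$ [Bombieri, Gubler, 2006, Lemma 2.9.1]. Thus $\sum c_\alpha F_\alpha=0$ for some integers $|c_\alpha|\le H$, not all zero. Evaluation at $\xi$ gives

$$\sum_\alpha c_\alpha\prod_iR_i^{\alpha_i}=0.$$

By induction, $R_i\ge R_0\prod_{j<i}R_j^{D-1}$. So any two of the products in this sum differ by a factor of at least $R_0$. Since $R_0>D^{\ell+1}H$, the largest product with a nonzero coefficient outweighs all the other terms together. This is a contradiction. Q.E.D.

From now on $\xi$ has $N^{O(1)}$ entries, and *tame* means $\Lambda$-tame with $\log\Lambda=N^{O(1)}$. A chain of tame numbers then has length at most some $K=N^{O(1)}$. A product or quotient of two $\Lambda$-tame numbers is $O(\Lambda^2)$-tame, as one sees by multiplying their exponents $e$. So is any number within a factor $2^\Lambda$ of a $\Lambda$-tame number. We apply these rules only a bounded number of times in succession.

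We use the following form of quantifier elimination [Basu, Pollack, Roy, 2006, Theorem 14.16]. Consider a formula over the reals with a fixed number $w$ of quantifier blocks, of sizes $k_1,\ldots,k_w$, with $k_0$ free variables and $q$ polynomials of degree at most $d\ge2$. An equivalent quantifier-free formula can be computed in $(qd)^{O(k_0k_1\cdots k_w)}$ operations. Its degrees obey a bound of the same form. For integer input, so does the factor by which coefficient lengths grow.

Call $r$ *definable* from $\xi$ if it is the only real number satisfying $\Phi(\xi,r)$, where $\Phi$ is a formula with integer coefficients and a bounded number of quantifier blocks. Its numbers of variables and polynomials, its degrees and its coefficient lengths must be $N^{O(1)}$.

**Lemma 3.2** *Every positive definable number is tame.*

**Proof:** Eliminate the quantifiers, treating the entries of $\xi$ as free variables. The resulting polynomials have degrees and coefficient lengths $2^{N^{O(1)}}$. After substituting $\xi$, one of them vanishes at $r$ without vanishing identically, since otherwise the formula would hold near $r$.

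Write this equation as $\sum_{j=0}^dp_j(\xi)r^j=0$. Its two largest terms in absolute value, with indices $i<j$, are nonzero and within a factor $d$ of each other. Hence $r^{j-i}$ is within a factor $d$ of $|p_i(\xi)/p_j(\xi)|$. Q.E.D.

The next lemma is the counting argument shared by the search and the main iteration.

**Lemma 3.3** *Let $\theta_1,\ldots,\theta_T\ge4$ be tame. Suppose we are given at most $J$ nonincreasing sequences $w^0,w^1,\ldots$ of tame numbers, all at least $1$, which may end early. Assume that for each $1\le t<T$, either $\theta_{t+1}\ge\theta_t^2$, or one of the sequences satisfies*

$$w^{t-1}\ge\theta_t^{1/2}w^t\quad\text{and}\quad w^t\le\theta_t^3.\tag{9}$$

*Then $T\le(5JK+1)K$.*

**Proof:** Condition (9) implies $w^{t-1}\ge2$ and $w^{t-1}\ge(w^t)^{7/6}$. Fix a sequence, and list $w^{t-1}$ at the times when it satisfies (9). Since $(7/6)^5>2$, every fifth entry of the list, read backwards, forms a chain. So the list has at most $5K$ entries.

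Altogether (9) holds at no more than $5JK$ times. These times cut $\theta_1,\ldots,\theta_T$ into at most $5JK+1$ chains, each of length at most $K$. Q.E.D.

**Lemma 3.4** *Each search of type (a) or (b) stops after $N^{O(1)}$ tests.*

**Proof:** Let $\xi$ consist of the data of (2), the input of this particular search, and $\tau^*$. Each $\tau_t$ is determined by an optimal value on $E\cap L$, where $L$ is specified by a set of indices. It is therefore definable, by a formula whose size does not grow with $t$.

Put $\theta_t=\tau_t/\tau_{t-1}\ge4n$ and $w^t=\tau^*/\tau_t$. If the second test of step $t$ succeeds, then $\theta_{t+1}\ge\theta_t^2$. If it fails, then $w^t\le4n\theta_t^2\le\theta_t^3$, while $w^{t-1}=\theta_tw^t$. Lemma 3.3 applies with $J=1$. Q.E.D.

We state the next lemma for arbitrary states, because Section 5 uses it again.

**Lemma 3.5** *Let $s^*,\lambda^*\in R^m$ be nonnegative vectors whose entries belong to $\xi$. Suppose that each state carries a valid pair $(\mu,u)$ in which $\mu$ and all finite positive $u_i$ are tame. Suppose that Shrink and Jump have the properties in Lemma 2.1 for some $C\ge4$. Then Step 2 halts after $O(mK^2)$ iterations.*

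**Proof:** Shrink guarantees $\theta_t\ge C$. An entry $v_i\in\{0,\infty\}$ copied from a valid pair is correct for every $\omega$. Consider any other index, and omit it from the notation. We have

$$\beta^t=\min\{\beta^{t-1},\mu_t/\bar u^t\},\qquad\alpha^t=\max\{\mu_t/\beta^{t-1},\bar u^t\}.$$

Thus $\alpha^t$ and $\beta^t$ are nonincreasing, and $\alpha^t\ge\bar u^t\ge s^*$. Also $\beta^t\ge\lambda^*$, because $\mu_r/\bar u^r\ge\mu_r/u^r\ge\lambda^*$ for each $r$. Each of $\alpha^t,\beta^t$ is a product or quotient of at most three tame numbers.

As the sequences of Lemma 3.3, take $\alpha_i^t/s_i^*$ for $s_i^*>0$ and $\beta_i^t/\lambda_i^*$ for $\lambda_i^*>0$, for as long as they are defined.

The product $\alpha^t\beta^t=\mu_t$ has just decreased by the factor $\theta_t$. So one of the two bounds has decreased by at least $\theta_t^{1/2}$. Step 2(ii) divides such a bound by $\theta_t^3$ and keeps the other. If the trial pair is valid and no move halts, then

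$$\mu_{t+1}\le C\mu_t/\theta_t^3\le\mu_t/\theta_t^2,$$

so $\theta_{t+1}\ge\theta_t^2$. If it is not valid, one of the divided bounds is smaller than the true value, and the corresponding sequence satisfies (9). Apply Lemma 3.3 with $J=2m$. Q.E.D.

We can now prove the general theorem.

**Theorem 3.6** *Let $E$ be compact, convex and defined by polynomial inequalities, with $P\cap\mathrm{int}(E)\ne\emptyset$ and $N$ as in Section 2. The algorithm solves Problem (2) exactly with $N^{O(1)}$ operations and calls to O1 and O2. The bound does not depend on the real coefficients. Each polyhedron passed to O1 has at most $m+2n+1$ inequalities.*

**Proof:** The algorithm halts only at an optimal point. By Lemmas 2.1, 3.4 and 3.5, it remains to check that the pair of each state is tame. Let $\xi$ consist of the data of (2), $s^*$ and $\lambda^*$.

The points $p$ and $p'$ used to form a state minimize $f$ on two sets $E\cap L$ and $E\cap L'$, each specified by a set of indices. All minimizers of $f$ on a convex set have the same values of $f(x)$ and $Bx$. These are the only features of $p$ and $p'$ that enter $\sigma$ and $P'$. Hence $\sigma$ and each $S_i$ are definable from $\xi$, by formulas that make no reference to earlier states. By Lemma 3.2, $\mu$ and each positive $u_i\in[S_i,\kappa S_i]$ are tame. Q.E.D.

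Section 5 needs the following variant as a subroutine.

**Corollary 3.7** *A convex quadratic that is bounded below on a nonempty polyhedron can be minimized with $N^{O(1)}$ operations and LPs.*

**Proof:** Take $E=R^n$. The minimum is attained, (4) holds, O1 is an LP, and O2 is linear algebra. The lack of compactness requires three changes.

First, compute $u_i=S_i$ by an LP. If $S_i=\infty$, then (4) forces $\lambda_i^*=0$, so the pair is still valid. Only $f$ now has to be rounded.

Second, $f$ may have no minimizer on $L$ during rounding. Then there is a direction $d$ parallel to $L$ with $Bd=0$ and $c^Td<0$. The ray in this direction leaves $P$, since $f$ is bounded below on $P$. Move to its exit point.

Third, let Jump give up if $f+\pi$ has no minimizer on $L$. By (8), this does not happen for a valid trial pair. Q.E.D.

## 4 Projection on ellipsoids with few shapes

We now implement both oracles when $E$ is defined by a few convex quadratics. For O2, duality leaves a problem in few variables.

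**Lemma 4.1** *Let $E=\{x\mid g_j(x)\le0,\ 0\le j\le k\}$, where each $g_j$ is a convex quadratic, $g_0(x)=\|x\|^2-R^2$, and $k\le N$. Then O2 can be implemented with $N^{O(k+1)}$ operations and root extractions.*

**Proof:** Use coordinates $y$ on $L$. For $\epsilon>0$ let $y_\epsilon$ be the unique minimizer of $h+\epsilon\|y\|^2$ subject to $g_j\le\epsilon$ for all $j$. The curve $y_\epsilon$ is semialgebraic and is bounded for $\epsilon\le1$. It therefore has a limit $\bar y$ as $\epsilon\downarrow0$. The limit is feasible. It is optimal because $h(y_\epsilon)\le h(y)+\epsilon\|y\|^2$ for every feasible $y$.

For $\nu\ge0$ in $R^{k+1}$, let $Y(\nu,\epsilon)$ minimize $h+\epsilon\|y\|^2+\sum\nu_jg_j$. By Cramer's rule, $Y$ is a rational function of degree $O(n)$ in $k+2$ variables, with a positive denominator. Its coefficients can be found by interpolation in $N^{O(k+1)}$ operations. Let $\Psi(\nu,\epsilon)$ be the condition

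$$\nu_j\ge0,\qquad g_j(Y)\le\epsilon,\qquad\nu_j(g_j(Y)-\epsilon)=0,\qquad 0\le j\le k.$$

The perturbed problem satisfies Slater's condition. So for each $\epsilon>0$ some $\nu$ satisfies $\Psi$, and every such $\nu$ gives $Y=y_\epsilon$. Hence $\bar y_i$ is the only number $r$ such that

$$\forall\eta>0\ \ \exists\,\nu,\epsilon:\quad 0<\epsilon<\eta,\quad\Psi(\nu,\epsilon),\quad|Y_i(\nu,\epsilon)-r|<\eta.$$

This formula has one free variable and quantifier blocks of sizes $1$ and $k+2$. Elimination takes $N^{O(k+1)}$ operations. The number $\bar y_i$ is a root of one of the resulting nonzero polynomials, and we identify it by evaluating the quantifier-free formula at each root. Q.E.D.

For O1, a feasibility test with $k$ quadratic constraints reduces to minimizations with $k-1$ of them. This gives the main theorem by induction.

**Theorem 4.2** *Let $f,g_1,\ldots,g_k$ be convex quadratics on $R^n$, let $P$ be a bounded polyhedron with $m$ inequalities, and put $N=n+m+k$. With $N^{O(k+1)}$ operations, root extractions and LPs, one can find an exact minimizer of $f$ on*

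$$\{x\in P\mid g_j(x)\le0,\ j=1,\ldots,k\},$$

*or determine that this set is empty.*

**Proof:** By LPs, check that $P\neq\emptyset$ and find $R$ with $\|x\|<R$ on $P$. Let $E$ be as in Lemma 4.1. The constraint $g_0\le0$ is redundant on subsets of $P$, so O1 can ignore it. For $k=0$, O1 is an LP and Theorem 3.6 applies.

Let $k\ge1$. We use the following observation twice. Suppose that a convex quadratic $g$ with Hessian $Q$ has minimum value $0$ on a convex set $S$, attained at $\bar x$. Both the linear and the quadratic term in its expansion at $\bar x$ are nonnegative on $S$. So on $S$, the constraint $g\le0$ is equivalent to the linear conditions

$$Q(x-\bar x)=0,\qquad\nabla g(\bar x)^T(x-\bar x)\le0.\tag{10}$$

*An interior point.* For each $j\ge1$, use induction to minimize $g_j$ over $P$ subject to the other $k-1$ quadratic constraints. If one of these problems is infeasible or has positive value, our feasible set is empty. If one has value $0$, replace that constraint by (10) and finish by induction. Otherwise the average of the $k$ minimizers lies in $P\cap\mathrm{int}(E)$.

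*The oracle O1.* Given $P'$ and $h$, put

$$S=\{x\in P'\mid h(x)\ge0,\ g_j(x)\le0\text{ for }1\le j<k\}.$$

By induction, find a minimizer $\bar x$ of $g_k$ on $S$. There are three cases.

- If $S$ is empty or $g_k(\bar x)>0$, report that there is no point.
- If $g_k(\bar x)=0$, maximize $h$ on $S$ subject to (10). The result answers the query.
- If $g_k(\bar x)<0$, find a maximizer $x'$ of $h$ on $S$. If $h(x')=0$, report that there is no point. Otherwise return the last point of $[\bar x,x']$ with $g_k\le0$. Unless it equals $x'$, it lies strictly between $\bar x$ and $x'$. In either case $h$ is positive there.

Thus O1 costs two problems with $k-1$ quadratic constraints, and Theorem 3.6 applies. Each level of the recursion adds $O(n)$ linear inequalities, so all problems have size $O(N^2)$. By Lemma 4.1, the cost $T_k$ satisfies $T_k\le N^{O(1)}T_{k-1}+N^{O(k+1)}$, with absolute constants in the exponents. Hence $T_k=N^{O(k+1)}$. Q.E.D.

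**Corollary 4.3** *If the ellipsoids in Problem (1) have $k$ shapes, then the projection can be found exactly, or the intersection shown to be empty, with $(n+m+k)^{O(k)}$ operations, root extractions and LPs.*

**Proof:** Write $g_i(x)=\sum_{j=1}^kw_{ij}\,x^TH_jx+c_i^Tx+b_i$, with $w_{ij}\ge0$ and $H_j$ positive semidefinite. Then $x$ is feasible if and only if some $t\in R^k$ satisfies

$$x^TH_jx\le t_j\quad(j\le k),\qquad\sum_jw_{ij}t_j+c_i^Tx+b_i\le0\quad(i\le m).$$

Compute a box containing $E_1$, and restrict $x$ to it. Restrict $t_j$ to lie between $0$ and an upper bound for $x^TH_jx$ on the box. Now apply Theorem 4.2. Q.E.D.

## 5 Projection on balls by parametric search

For balls, Corollary 4.3 still uses roots of high degree. We remove them by a second application of Lemma 3.5.

Let $M$ be an $m\times m$ matrix with $(M+M^T)/2=B^TB$, where $B$ is $m\times m$, and let $q,d\in R^m$. Define

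$$\Pi=\{z=(\lambda,s,t)\mid s=M\lambda+q+td,\ \lambda\ge0,\ s\ge0,\ t_0\le t\le t_1\}.$$

Put $G(z)=\lambda^Ts$ and $\langle z,z'\rangle=\lambda^Ts'+\lambda'^Ts$. A *solution* is a point of $\Pi$ with $G=0$. A feasible linear complementarity problem whose matrix has positive semidefinite symmetric part is solvable [Cottle, Pang, Stone, 1992, Theorem 3.1.2]. Corollary 3.7 finds a solution by minimizing the complementarity gap.

If $z,z'\in\Pi$ have the same parameter $t$, then

$$G(z)+G(z')-\langle z,z'\rangle=\|B(\lambda-\lambda')\|^2.\tag{11}$$

Now let $z_-,z,z_+$ be solutions with $t=\alpha t_-+(1-\alpha)t_+$ and $0<\alpha<1$. Apply (11) to $z$ and $\bar z=\alpha z_-+(1-\alpha)z_+$. This gives

$$\alpha\langle z,z_-\rangle+(1-\alpha)\langle z,z_+\rangle+\|B(\lambda-\bar\lambda)\|^2=\alpha(1-\alpha)\langle z_-,z_+\rangle,\tag{12}$$

in which every term is nonnegative.

**Theorem 5.1** *Suppose that $\Pi$ contains points with $t=t_0$ and with $t=t_1$. Let $t^*\in[t_0,t_1]$ be unknown, and suppose that the sign of $t-t^*$ can be queried for any $t\in[t_0,t_1]$. With $m^{O(1)}$ queries, operations and LPs, one can find a segment of solutions, possibly a single point, whose range of parameters contains $t^*$.*

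**Proof:** Fix a solution $z^*=(\lambda^*,s^*,t^*)$. A *bracket* is a pair of solutions $z_-,z_+$ with $t_-\le t^*\le t_+$. Its *width* is $\gamma=\langle z_-,z_+\rangle$. If $\gamma=0$, the segment $[z_-,z_+]$ consists of solutions, and we halt. We also halt, after solving at that parameter, if a query hits $t^*$. A *state* is a bracket of positive width, with $t_-<t^*<t_+$, whose ends are vertices of $\Pi$.

*Rounding.* Given a bracket, consider the face of $\Pi$ on which the zero entries of $\lambda_-$ and $s_-$ remain zero. This face consists of solutions. Find a vertex $z'$ of it that minimizes $\langle\cdot,z_+\rangle$. If $t'\ge t^*$, halt with the segment $[z_-,z']$. Otherwise replace $z_-$ by $z'$. Then treat $z_+$ in the same way. We either halt or obtain a state of no greater width. The first state comes from solutions at $t_0$ and $t_1$.

*The valid pair.* For a state, let $\bar z(t)$ be the point of $[z_-,z_+]$ with parameter $t$. By (12), $z^*$ belongs to the polyhedron

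$$\Pi'=\{z\in\Pi\mid t_-\le t\le t_+,\ \langle z,z_\pm\rangle\le\gamma,\ \|B(\lambda-\bar\lambda(t))\|_\infty\le\sqrt\gamma\}.$$

By (11), $G\le(m+1)\gamma$ on $\Pi'$. For $z\in\Pi'$ it follows that

$$\lambda_i^*s_i\le4\,G\big((z+z^*)/2\big)\le4(m+1)\gamma.$$

So $\mu=4(m+1)\gamma$ and $u_i=\sup_{\Pi'}s_i$ form a valid pair, computable by LPs. The vertices $z_\pm$ are specified by sets of indices. Hence $\mu$ and all finite $u_i$ are definable from the data.

*Shrink.* Solve at the midpoint of $[t_-,t_+]$ and keep the half that contains $t^*$. By (12), its width is at most $\gamma/2$. Round, and repeat $\lceil\log C\rceil$ times, where $C=68m(m+1)$.

*Jump.* Given $(\omega,v)$, put

$$W=\{z\in\Pi\mid s_i\le v_i,\ \lambda_i\le\omega/v_i\text{ for all }i\}.$$

Then $G\le m\omega$ on $W$. We describe the move for a valid trial pair, that is, when $z^*\in W$. For any trial pair we carry out the same steps, and give up if a problem is infeasible or a query contradicts the description.

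Find points $z_{\min},z_{\max}\in W$ with least and greatest parameter. Unless we halt, $t_{\min}<t^*<t_{\max}$. Put $\Delta=t_{\max}-t_{\min}$. After one query, and a change of sign of $t$ and $d$ if necessary, we have $t^*\ge t_{\min}+\Delta/2$. Compute a solution $\hat z$ at $\hat t=t_{\min}+\Delta/4$.

The point $z'$ of $[z_{\min},z^*]$ with parameter $\hat t$ lies in $W$ and gives weight at least $1/4$ to $z^*$. By (11),

$$\tfrac14\langle\hat z,z^*\rangle\le\langle\hat z,z'\rangle\le G(z')\le m\omega .$$

For $t>\hat t$ define $\psi(z)=\langle\hat z,z\rangle/(t-\hat t)$. Then $\psi(z^*)<\rho:=17m\omega/\Delta$. By (12), any two solutions with $\hat t<t<t''$ satisfy $\psi(z)\le\psi(z'')$.

To find the other end of a bracket, substitute $h=1/(t-\hat t)$, $\tilde\lambda=h\lambda$ and $\tilde s=hs$. Then

$$\tilde s=M\tilde\lambda+h(q+\hat td)+d,\qquad\psi=\hat\lambda^T\tilde s+\hat s^T\tilde\lambda$$

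are affine in $(\tilde\lambda,h)$. Put $h_0=1/(t_{\max}-\hat t)$, and consider the linear complementarity problem

$$(\tilde\lambda,\ h-h_0)\ge0,\qquad(\tilde s,\ \rho-\psi)\ge0,\qquad\tilde\lambda^T\tilde s+(h-h_0)(\rho-\psi)=0.$$

The image of $z^*$ is feasible for it. With $y=\tilde\lambda-h\hat\lambda$ we have $\tilde s-h\hat s=My+d$, and hence $y^T(My+d)=\tilde\lambda^T\tilde s-h\psi$. The complementarity gap therefore equals

$$y^TMy+d^Ty+(h-h_0)\rho+h_0\psi .$$

This function is convex, so the matrix of the new problem has positive semidefinite symmetric part. We can thus solve the problem by Corollary 3.7.

Undoing the substitution gives a solution $z_+$ with $\hat t<t_+\le t_{\max}$ and $\psi(z_+)\le\rho$. Moreover, $t_+=t_{\max}$ or $\psi(z_+)=\rho$. In the first case $t_+\ge t^*$. In the second case the same follows from the monotonicity of $\psi$. So $(\hat z,z_+)$ is a bracket of width at most $\rho\Delta=17m\omega$. Rounding it either halts or gives a state of level at most $C\omega$.

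Lemmas 3.2 and 3.5 now complete the proof. Q.E.D.

**Theorem 5.2** *The projection of a point on an intersection of $m$ balls in $R^n$ can be found exactly, or the intersection shown to be empty, with $(n+m)^{O(1)}$ operations and LPs. Conversely, a linear program can be solved with polynomially many operations and such projections.*

**Proof:** Translate so that $a=0$. Let the balls have centers $a_i$ and radii $r_i$. Let $A$ have rows $2a_i^T$, put $b_i=\|a_i\|^2-r_i^2$, and let $\mathbf 1$ be the vector of ones. A point lies in all the balls if and only if $Ax\ge b+\|x\|^2\mathbf 1$.

Use Corollary 3.7 to minimize $\|x\|^2-t$ subject to $Ax\ge b+t\mathbf 1$. The objective is bounded below, and the minimizer $(x_1,t_1)$ is unique. If the value is positive, the intersection is empty.

Otherwise $t_1\ge0$. For $0\le t\le t_1$, let $x(t)$ be the point of least norm with $Ax\ge b+t\mathbf 1$. The function $F(t)=\|x(t)\|^2-t$ is convex and has the unique minimizer $t_1$. So it is strictly decreasing on $[0,t_1]$.

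Let $t^*$ be the squared norm of the projection. If $F(t)\le0$, then $x(t)$ lies in all the balls, and $t^*\le\|x(t)\|^2\le t$. In particular $t^*\le t_1$. The projection satisfies $Ax\ge b+t^*\mathbf 1$, so $F(t^*)\le0$. Hence $F(t^*)=0$ and $x(t^*)$ is the projection. Evaluating $F(t)$ by Corollary 3.7 therefore answers a query about $t^*$.

Apply Theorem 5.1 on $[0,t_1]$ with $M=AA^T$, $q=-b$ and $d=-\mathbf 1$. The solutions are the optimal multipliers and slacks of the least-norm problems, and $x(t)=A^T\lambda$. On the segment returned, $x(t)$ is affine in $t$. So $F(t)=0$ is an equation of degree at most two there, and solving it gives $t^*$ and the projection.

For the converse, take nonzero vectors $a_i$ and the balls $\|x-a_i\|\le\|a_i\|$. A nonzero common point satisfies $a_i^Tx>0$ for all $i$. If some $x$ satisfies these strict inequalities, its small positive multiples lie in all the balls and are closer to $a_1$ than $0$ is. Thus projecting $a_1$ either solves the strict system or, by Gordan's theorem, shows that $0$ is in the convex hull of the $a_i$.

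In the latter case, delete vectors one at a time to find a minimal subset with this property. Its inequalities hold with equality on the cone $\{x\mid a_i^Tx\ge0\text{ for all }i\}$. Restrict to the subspace they define, discard the inequalities that become trivial, and repeat. After at most $n$ restrictions we obtain a relative interior point of the cone. Applied to the cone $\{(x,t)\mid Ax\ge tb,\ t\ge0\}$, this solves an arbitrary system $Ax\ge b$. By duality it solves any linear program. Q.E.D.

## 6 Comments and Future Research

Any algorithm that solves linear programs with real data in polynomially many operations gives one for the ball subproblem of [Lin, 2003], and conversely. With root extraction, it also gives one for Problem (1) with a fixed number of shapes.

These are complexity results. The polynomials have high degree, and the algorithms solve linear systems, which Lin's methods are designed to avoid. We have not analyzed bit lengths or rounding errors.

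Several questions remain. Our bound is exponential in the number of shapes, so it does not give a polynomial method for arbitrary ellipsoids. It would be useful to know whether the optimal active set in Theorem 4.2 can be found without root extraction, and whether Theorem 5.1 extends to several hidden parameters. Finally, Theorem 3.6 applies to any compact convex set given by polynomial inequalities for which the two oracles can be built. Sets defined by a fixed number of second-order cone constraints are a natural next case.
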